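\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Load Limits and Model-Free Artificial-Delay Control for Underactuated Euler--Lagrange Robots in Narrow Constraint Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which loads a robot with unpowered joints can withstand while all of its joints obey tracking constraints. The position error is confined to an ellipsoidal tube of width $\eps$, the velocity error to a prescribed box, and the torque to a box of size $1/\eps$. As $\eps\to0$, one compact convex set of passive-joint loads decides the problem, apart from boundary cases. Under a constant load outside this set, no torque meets the constraints, even with an exact model. For measurable loads uniformly inside it, a single sampled-data controller meets them for all time, provided that $\eps$ is below a plant-dependent threshold and the robot starts close to the reference. The controller uses exact current and delayed samples of the tracking error and its rate. It needs no model and no bounds on the plant. Without a torque limit the set is an explicit convex hull. It follows that a rigid underactuated robot with $m$ motors can hold a posture against all bounded loads, with arbitrary precision and at bounded speed, only if it has at most $m(m+3)/2-1$ joints. This number is attained for every $m\ge2$.
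\end{abstract}

\section{Introduction}
A robot working near people or obstacles has to respect position and velocity limits although its dynamics are poorly known. When every joint has a motor, any bounded load can be opposed directly. A load on a passive joint can be opposed only through the motion of the other joints, and the constraints restrict that motion. Before designing a controller, one therefore has to ask whether the constraints can be met at all.

Time-delay estimation (TDE) replaces a model by recent input and state data \cite{hsia,youcef}. Barrier Lyapunov functions and funnel control enforce error bounds \cite{tee,funnel}. Gupta et al.\ \cite{gupta} combine TDE with barriers to impose time-varying position and velocity constraints on fully actuated Euler--Lagrange (EL) robots under state-dependent uncertainty. They leave underactuated robots as future work. That problem is the subject of this paper. We do not use their bound on the TDE error. Harandi \cite{harandi} has pointed out that such bounds often presuppose the stability they are meant to prove, so all our estimation errors are bounded by a first-exit argument.

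It is classical that vibration produces mean forces on passive coordinates \cite[\S30]{landau}. Mart\'inez, Cort\'es and Bullo \cite{martinez} and Bullo and Lewis \cite{bullo} use this effect for approximate tracking. Barbero-Li\~n\'an and Sigalotti \cite{barbero1,barbero2} give higher-order sufficient conditions for tracking on finite intervals. Bressan and Rampazzo \cite{bressan} reduce vibrational stabilization to a differential inclusion containing a convex cone of quadratic velocity terms. These works are the closest to ours. They use the model and do not prescribe velocity or torque limits. Model-free vibrational schemes exist for extremum seeking \cite{suttner,elgohary} and for output tracking \cite{wang}. They give practical convergence under sufficient conditions, and they do not decide which constraints are enforceable.

We decide this in the limit of a narrow position tube, under the regularity conditions of Section II. The contributions are as follows.

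$\bullet$ \textbf{Exact load limit}: A convex set $\cC(t)$ is associated with the robot, the reference and the three constraints. No torque meets the constraints in a sufficiently narrow tube under a constant load outside $\cC(t)$ (Theorem \ref{th:nec}).

$\bullet$ \textbf{Model-free attainment}: One artificial-delay controller, built from the constraints alone, handles every load set uniformly inside $\cC(t)$, for narrow tubes and small initial errors (Theorem \ref{th:suf}). It uses the same position, velocity and torque limits, with no loss of a constant factor.

$\bullet$ \textbf{Explicit consequences}: Without a torque limit the load set is an explicit convex hull, and $1/\eps$ is the exact order of the required torque (Theorem \ref{th:torque}). For rigid robots we obtain the largest number of joints that $m$ motors can hold at bounded speed (Theorem \ref{th:motors}), and a closed formula for $\cC(t)$ when $m=1$ (Proposition \ref{pr:one}).

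To our knowledge, no necessary and sufficient condition of this kind was previously available. The convexification is the one familiar from relaxed controls \cite{warga}. Searching through a dense list of candidates is an idea from universal switching control \cite{martensson,fu}. Here the search must also be safe, since no trial may violate a constraint.

Section II states the problem, and Section III defines the load set and the controller. Section IV proves the main results. Section V applies them to rigid robots, and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball and $\co$ for the convex hull. Unless stated otherwise, $O(\cdot)$ and $o(1)$ refer to $\eps\to0$. They may depend on the plant, the reference, the constraint functions and the load set $\cD$. They are uniform in time, in the motion and in the realization of the load.

\section{System and Problem Formulation}
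Consider the EL dynamics
\begin{equation}\label{eq:plant}
M(q)\ddot q+H(t,q,\dot q)+d(t)=B\tau,\quad B=\begin{bmatrix}I_m\\0\end{bmatrix}.
\end{equation}
Here $q=(q_a,q_u)\in\R^n$ has $m\ge1$ actuated and $r=n-m\ge1$ passive coordinates. Subscripts $a,u$ denote the corresponding blocks, and $M_u=[M_{ua}\ M_{uu}]$. The load $d$ is measurable with values in a nonempty compact set $\cD\subset\R^n$. We put $\cD_u=\{d_u:d\in\cD\}$. A \emph{motion} is a Carath\'eodory solution of \eqref{eq:plant} with locally integrable torque. Uniqueness is not assumed.

\textbf{Assumption 1:} $M$ is $C^1$, symmetric and positive definite. $H$ is bounded and uniformly continuous on $[0,\infty)\times K$ for every bounded $K\subset\R^{2n}$. The reference $q^d$ is $C^2$, the signals $q^d,\dot q^d,\ddot q^d$ are bounded, and $\ddot q^d$ is uniformly continuous.

\begin{remark}[Uncertainty]
The controller knows neither $M$, $H$ and $\cD$ nor any bound on them. The reference need not be a motion of the robot. Discontinuous state-dependent forces, such as dry friction, are covered by $d$ if their values lie in $\cD$.
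\end{remark}

\textbf{Control Objective:} Let $k_{pi},k_{vi}$ ($i\le n$) and $k_{\tau i}$ ($i\le m$) be Lipschitz functions of time, bounded above and below by positive constants. The exponential envelopes of \cite{gupta} are examples. Define the norms
\begin{gather*}
|\xi|_{p,t}=\Big(\sum_i \xi_i^2/k_{pi}(t)^2\Big)^{1/2},\\
|\xi|_{v,t}=\max_i\frac{|\xi_i|}{k_{vi}(t)},\qquad
|\xi|_{\tau,t}=\max_i\frac{|\xi_i|}{k_{\tau i}(t)}.
\end{gather*}
With $e=q-q^d$ and $0<\eps\le1$, we require
\begin{subequations}\label{eq:con}
\begin{align}
|e(t)|_{p,t}&\le\eps,\qquad |\dot e(t)|_{v,t}\le1,\label{eq:state}\\
|\tau(t)|_{\tau,t}&\le1/\eps.\label{eq:input}
\end{align}
\end{subequations}

We call the constraints \emph{robustly enforceable} if there is $\delta>0$ with the following property. For every constant load in $\cD+\delta\B$, there are arbitrarily small $\eps$ for which some motion satisfies the constraints on $[0,\infty)$. This is a weak requirement: the torque and the initial state may be chosen with full knowledge of the plant and the load.

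\begin{remark}[Form of the constraints]
Theorem \ref{th:torque} shows that $1/\eps$ is the critical torque scale. The ellipsoidal shape of the position tube matters only for the exact constant in Theorem \ref{th:nec}(i). When \eqref{eq:input} is dropped, the shape is immaterial, and \eqref{eq:state} may be replaced by joint-wise bounds as in \cite{gupta}.
\end{remark}

\section{Proposed Control Solution}
\subsection{Structure of the passive dynamics}
Define the following functions of $q$:
\[
A=M_{uu}^{-1}M_{ua},\quad J=\begin{bmatrix}I_m\\-A\end{bmatrix},\quad S=J^TMJ.
\]
Since $MJ=BS$, the input gain is $G:=M^{-1}B=JS^{-1}$. Put
\[
x=e_u+A(q)e_a,\qquad z=\dot e_u+A(q)\dot e_a,
\]
so that
\begin{equation}\label{eq:split}
e=J(q)e_a+(0,x),\qquad \dot e=J(q)\dot e_a+(0,z).
\end{equation}
The passive rows of \eqref{eq:plant} show that $y=M_u(q)\dot e=M_{uu}(q)z$ obeys the torque-free equation
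\begin{align}
\dot y&=\Phi(t,e,\dot e)-d_u,\label{eq:y}\\
\Phi&=\big(DM_u(q)[\dot q]\big)\dot e-M_u(q)\ddot q^d-H_u(t,q,\dot q),\nonumber
\end{align}
where $q=q^d+e$ and $\dot q=\dot q^d+\dot e$. Let $J_t$, $S_t$ and $\Lambda_t$ be the values of $J$, $S$ and $M_{uu}^{-1}$ at $q^d(t)$. Define
\begin{equation}\label{eq:f}
f(t,w)=\Phi(t,0,J_tw),\qquad w\in\R^m.
\end{equation}
This is the force on the passive joints when $e=0$, $z=0$ and $\dot e_a=w$.

\begin{lemma}\label{le:dyn}
There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, wherever a motion satisfies \eqref{eq:state},
\begin{gather}
\ddot e=G(q)\tau+O(1),\label{eq:acc}\\
x=O(\eps),\quad \dot x=z+O(\eps),\quad \dot z=O(1),\label{eq:xz}
\end{gather}
and, for every $\bar t\ge0$,
\begin{multline}\label{eq:frozen}
\big\|\dot z(t)-\Lambda_{\bar t}\big(f(\bar t,\dot e_a(t))-d_u(t)\big)\big\|\\
\le\omega\big(|t-\bar t|+\eps+\|z(t)\|\big).
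\end{multline}
\end{lemma}
\begin{proof}
Under \eqref{eq:state}, $(q,\dot q)$ lies in a fixed compact set. This gives \eqref{eq:acc}. The identities
\[
\dot x=z+\dot Ae_a,\qquad \dot z=M_{uu}^{-1}(\Phi-d_u-\dot M_{uu}z)
\]
give \eqref{eq:xz}. By \eqref{eq:split}, the points $(t,e,\dot e)$ and $(\bar t,0,J_{\bar t}\dot e_a)$ differ by $O(|t-\bar t|+\eps+\|z\|)$. By Assumption 1, $\Phi$ is bounded and uniformly continuous for bounded $(e,\dot e)$. This gives \eqref{eq:frozen}.
\end{proof}

\subsection{The load set}
A \emph{stroke} is a curve $\Gamma:[0,T]\to\R^m$, $T>0$, with Lipschitz derivative, such that $\Gamma$ and $\Gamma'$ vanish at both ends. It describes the actuated error $e_a(t+\eps\theta)=\eps\Gamma(\theta)$. Its \emph{size} and \emph{mean force} at time $t$ are
\begin{align}
\rho_t(\Gamma)&=\esssup_\theta\max\big\{|J_t\Gamma|_{p,t},|J_t\Gamma'|_{v,t},|S_t\Gamma''|_{\tau,t}\big\},\label{eq:size}\\
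\bar f_t(\Gamma)&=\frac1T\int_0^Tf(t,\Gamma'(\theta))\,d\theta.\nonumber
\end{align}
There is a constant $c_0$, independent of $t$, that bounds $\Gamma$, $\Gamma'$ and $\Gamma''$ whenever $\rho_t(\Gamma)\le1$. The \emph{load set} is
\begin{equation}\label{eq:C}
\cC(t)=\operatorname{closure}\{\bar f_t(\Gamma):\rho_t(\Gamma)\le1\}\subset\R^r.
\end{equation}
It is compact. It is also convex, because concatenating copies of two strokes realizes a dense set of convex combinations of their mean forces.

For the problem without a torque limit, let $W(t)=\{w:|J_tw|_{v,t}\le1\}$ and define
\begin{equation}\label{eq:Cinf}
\cC_\infty(t)=\big\{c:(0,c)\in\co\{(w,f(t,w)):w\in W(t)\}\big\}.
\end{equation}

\subsection{Control law design}
Call a stroke \emph{dyadic} if, for some integers $a,b\ge0$, its duration is $2^a$ and $\Gamma'$ is piecewise linear with rational values at nodes spaced $2^{-b}$ apart. There are countably many such strokes. List them once and for all as $\Gamma_1,\Gamma_2,\dots$, inserting zero strokes so that $2^a,2^b\le j$ for $\Gamma_j$.

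Let $N$ be the largest power of two with
\begin{equation}\label{eq:N}
N^{12}\eps\le1,
\end{equation}
and set the artificial delay to $L=(m+2+N)\eps$. Cycle $l=0,1,\dots$ occupies $[lL,(l+1)L)$ and has four steps.

\textbf{Step 1 (Estimating the input gain).} Let $b_1,\dots,b_m$ be the unit coordinate vectors of $\R^m$. For $i=1,\dots,m$ in turn, apply $\tau=b_i/(N\eps)$ for a time $\eps$. At the end $t$ of that interval, set
\begin{equation}\label{eq:Ghat}
\hat Gb_i=N\big(\dot e(t)-\dot e(t-\eps)\big).
\end{equation}
Let $\hat G_a$ be the top $m\times m$ block of $\hat G$. Put $\hat S=\hat G_a^{-1}$ and $\hat J=\hat G\hat S$. If $\hat G_a$ is singular, put $\hat S=0$; this will not occur for small $\eps$.

\textbf{Step 2 (Resetting the actuated joints).} Read $\xi=e_a/\eps$ and $v=\dot e_a$. Apply $\tau=\hat Sa_1/\eps$ and then $\tau=\hat Sa_2/\eps$, each for a time $\eps$, where
\begin{equation}\label{eq:reset}
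a_1=-\xi-\tfrac32v,\qquad a_2=\xi+\tfrac12v.
\end{equation}
These two inputs bring a unit double integrator from $(\xi,v)$ to the origin in two units of time.

\textbf{Step 3 (Adapting the stroke).} At $t_l=lL+(m+2)\eps$, read
\[
s_l=\dot e_u(t_l)+e_u(t_l)/\sqrt\eps
\]
and compare it with its value one delay earlier. With $j_0=1$, set for $l\ge1$
\begin{equation}\label{eq:switch}
j_l=\begin{cases}j_{l-1},&\|s_l\|\le\|s_{l-1}\|-\eps,\\
1+(j_{l-1}\bmod N),&\text{otherwise.}\end{cases}
\end{equation}

\textbf{Step 4 (Executing the stroke).} Let $\hat\rho_l$ be \eqref{eq:size} at $t=t_l$, with $\hat J,\hat S$ in place of $J_t,S_t$. If
\begin{equation}\label{eq:test}
\hat\rho_l(\Gamma_{j_l})\le1-N^{-1/4},
\end{equation}
let $\gamma_l$ be $\Gamma_{j_l}$ repeated to fill $[0,N]$. Otherwise let $\gamma_l=0$. For the rest of the cycle apply
\begin{equation}\label{eq:law}
\tau(t)=\eps^{-1}\hat S\,\gamma_l''\big((t-t_l)/\eps\big).
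\end{equation}

\begin{remark}[Digital form]
The duration of $\Gamma_{j_l}$ divides $N$, so $\gamma_l$ is a stroke. The torque is a zero-order hold with period $\eps/N$. No acceleration is measured, and all parameters are fixed by the constraints.
\end{remark}

\section{Closed-Loop Analysis and Optimality}
\subsection{Constraint satisfaction}

\begin{theorem}\label{th:suf}
Let Assumption 1 hold, and suppose that for some $\delta>0$
\begin{equation}\label{eq:cond}
\cD_u+\delta\B\subset\cC(t)\quad\text{for all }t\ge0.
\end{equation}
Then there is $\eps_0>0$ with the following property. For every $\eps<\eps_0$, every measurable load in $\cD$ and every initial state with
\begin{equation}\label{eq:init}
\|e(0)\|\le\eps/N,\qquad\|\dot e(0)\|\le\sqrt\eps/N,
\end{equation}
each maximal closed-loop solution exists on $[0,\infty)$ and satisfies all of \eqref{eq:con} strictly.
\end{theorem}

We first show that a finite part of the list can overcome the load in every direction. For a unit vector $\eta\in\R^r$, define the margin
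\[
\mu_{t,\eta}(\Gamma)=\min_{c\in\cD_u}\eta^Tc-\eta^T\bar f_t(\Gamma).
\]

\begin{lemma}\label{le:lib}
Under \eqref{eq:cond} there are $N_0$ and $\kappa>0$ such that, for every $t$ and every unit $\eta$, some $j\le N_0$ satisfies
\[
\rho_t(\Gamma_j)\le1-\kappa,\qquad\mu_{t,\eta}(\Gamma_j)\ge\delta/2.
\]
\end{lemma}
\begin{proof}
Choose $\kappa\in(0,1/3)$ so that
\[
\|f(t,(1-3\kappa)w)-f(t,w)\|\le0.1\delta
\]
for all $t$ and all $\|w\|\le c_0$.

Fix $(t,\eta)$, and let $c^*$ minimize $\eta^Tc$ on $\cD_u$. Since $c^*-\delta\eta\in\cC(t)$, some stroke has size at most $1$ and margin at least $0.9\delta$. Multiply it by $1-3\kappa$. Repeat it as often as it fits in $[0,2^a]$ and pad with zero. For large $a$, the resulting stroke $\Gamma$ has size at most $1-3\kappa$ and margin at least $0.7\delta$.

Interpolate $\Gamma'$ linearly on the mesh $2^{-b}$. The interpolants converge uniformly to $\Gamma'$ as $b\to\infty$. Their slopes are averages of $\Gamma''$, so the torque term in \eqref{eq:size} does not increase. Their integrals tend to zero. Hence a zero integral is restored by subtracting a fixed tent function on $[0,2^a]$ times a vector that tends to zero. The conditions for being a stroke are linear equations with rational coefficients in the nodal values, so their rational solutions are dense. We obtain a dyadic stroke with size at most $1-2\kappa$ and margin at least $0.6\delta$.

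It remains to make the choice finite. Consider the data consisting of $\eta$, $J_t$, $S_t$, the values of the constraint functions, and the restriction of $f(t,\cdot)$ to $c_0\B$. By the Arzel\`a--Ascoli theorem, these data form a totally bounded set. Size and margin are uniformly continuous in the data, uniformly over all strokes bounded by $c_0$ together with their two derivatives. Take a finite net in this set, fine enough that passing to the nearest net point changes sizes by at most $\kappa$ and margins by at most $0.1\delta$. The dyadic strokes chosen at the net points prove the lemma.
\end{proof}

\textit{Proof of Theorem \ref{th:suf}:}
Note that $N\to\infty$ as $\eps\to0$, and that $N^5\eps\le\sqrt\eps/N$ by \eqref{eq:N}. Put $\sigma=z+x/\sqrt\eps$. Let $[0,t^*)$ be the largest interval on which the solution exists, \eqref{eq:state} holds strictly, and
\begin{equation}\label{eq:boot}
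\|\sigma\|<\sqrt{\eps/N}.
\end{equation}
By \eqref{eq:init}, $x(0)=O(\eps/N)$ and $\sigma(0)=O(\sqrt\eps/N)$. Thus $t^*>0$ for small $\eps$. All estimates below are made on $[0,t^*)$, where Lemma \ref{le:dyn} applies.

\emph{(a) Passive variables.} By \eqref{eq:xz},
\[
\dot x=-x/\sqrt\eps+\sigma+O(\eps).
\]
Variation of constants and \eqref{eq:boot} give
\begin{equation}\label{eq:small}
x=O(\eps N^{-1/2}),\qquad z=O(\sqrt{\eps/N}).
\end{equation}
Consequently,
\begin{equation}\label{eq:sdot}
\dot\sigma=\dot z+\dot x/\sqrt\eps=\dot z+O(N^{-1/2})=O(1).
\end{equation}

\emph{(b) Actuated variables.} During a cycle, $q$ moves by $O(N\eps)$. Integrating \eqref{eq:acc} over the probing intervals therefore gives $\hat G=G(q(t))+O(N\eps)$ throughout the cycle. Hence $\hat G_a$ is invertible, and $\hat S,\hat J$ approximate $S,J$ to the same order.

Write $\xi=e_a/\eps$ and $v=\dot e_a$, and let a prime denote the derivative in the fast time $t/\eps$. When $\tau=\hat Sa/\eps$, equation \eqref{eq:acc} gives
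\begin{equation}\label{eq:fast}
\xi'=v,\qquad v'=a+O(N\eps\|a\|+\eps).
\end{equation}

Suppose $\|\xi\|,\|v\|\le1/N$ at the start of a cycle, as is true for $l=0$. In Step 1, $v'=O(1/N)$, so $\xi$ and $v$ remain $O(1/N)$. In Step 2, $a=O(1/N)$. They again remain $O(1/N)$, and the error term in \eqref{eq:fast} is $O(\eps)$. By \eqref{eq:reset},
\begin{equation}\label{eq:rest}
\xi(t_l)=O(\eps),\qquad v(t_l)=O(\eps).
\end{equation}
In Step 4, the test \eqref{eq:test} ensures that $\gamma_l,\gamma_l',\gamma_l''$ are $O(1)$. Integrating \eqref{eq:fast} over a fast time of at most $N$ gives
\begin{equation}\label{eq:follow}
v=\gamma_l'+O(N^2\eps),\qquad\xi=\gamma_l+O(N^3\eps).
\end{equation}
At the end of the cycle both are $O(N^{-9})$, and so at most $1/N$ in norm. By induction, these estimates hold in every cycle with the same constants.

\emph{(c) Constraints.} Use \eqref{eq:split} and \eqref{eq:small}. In Steps 1 and 2, the quantities $e/\eps$, $\dot e$ and $\eps\tau$ are $O(N^{-1/2})$. In Step 4,
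\begin{gather*}
e/\eps=\hat J\gamma_l+O(N^{-1/2}),\qquad\dot e=\hat J\gamma_l'+O(N^{-1/2}),\\
\eps\tau=\hat S\gamma_l''.
\end{gather*}
The constraint functions change by $O(N\eps)$ in a cycle. For small $\eps$, the test \eqref{eq:test} thus yields
\begin{equation}\label{eq:strict}
\max\{|e/\eps|_{p,t},|\dot e|_{v,t},|\eps\tau|_{\tau,t}\}\le1-\tfrac12N^{-1/4}.
\end{equation}

\emph{(d) Effect of one delay interval.} By \eqref{eq:rest}, $s_l=\sigma(t_l)+O(\eps)$. With \eqref{eq:sdot}, this gives a constant $c_1$ such that
\begin{equation}\label{eq:inc}
\|s_{l+1}-s_l\|\le c_1N\eps.
\end{equation}

Group the indices into consecutive blocks of length $N^3$. Consider a block $l_0\le l<l_0+N^3$ with $t_{l_0+N^3}<t^*$, and put $\bar t=t_{l_0}$. The block lasts a time $O(N^4\eps)=o(1)$. Steps 1 and 2 take a fraction $O(1/N)$ of $[t_l,t_{l+1}]$, and $\eps=o(L)$. Integrating \eqref{eq:sdot} with the help of \eqref{eq:frozen} and \eqref{eq:follow}, we get
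\begin{equation}\label{eq:tde}
\frac{s_{l+1}-s_l}{L}=\Lambda_{\bar t}\big(\bar f_{\bar t}(\gamma_l)-\bar d_l\big)+o(1).
\end{equation}
Here $\bar d_l\in\co\cD_u$ is the mean of $d_u$ on $[t_l,t_{l+1}]$.

\emph{(e) Decrease over a block.} Suppose $\|s_{l_0}\|\ge N^5\eps$, and let $u=s_{l_0}/\|s_{l_0}\|$. By \eqref{eq:inc}, $s_l/\|s_l\|=u+O(1/N)$ for $l_0\le l\le l_0+N^3$. Convexity of the norm then gives
\begin{equation}\label{eq:norm}
\|s_{l+1}\|-\|s_l\|\le u^T(s_{l+1}-s_l)+O(L/N).
\end{equation}

Apply Lemma \ref{le:lib} at time $\bar t$ with $\eta=\Lambda_{\bar t}u/\|\Lambda_{\bar t}u\|$. This gives an index $j^*\le N_0\le N$. Throughout the block, $\hat\rho_l(\Gamma_{j^*})\le1-\kappa+o(1)$, so this stroke passes the test \eqref{eq:test}. Whenever $j_l=j^*$, \eqref{eq:tde} and \eqref{eq:norm} imply
\[
\|s_{l+1}\|-\|s_l\|\le L\big(-\tfrac\delta2\|\Lambda_{\bar t}u\|+o(1)\big)\le-\eps.
\]
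The last inequality holds because $\Lambda_t$ is uniformly positive definite and $L\ge N\eps$.

Call $l$ a failure if $\|s_{l+1}\|>\|s_l\|-\eps$. Each failure advances the index cyclically by one, and no failure occurs at $j^*$. The block therefore contains fewer than $N$ failures. Summing over the block, we obtain for large $N$
\[
\|s_{l_0+N^3}\|-\|s_{l_0}\|\le c_1N^2\eps-(N^3-N)\eps<0.
\]

\emph{(f) Conclusion.} By (e), \eqref{eq:inc} and induction, at the start of every block
\[
\|s_l\|\le\max\{\|s_0\|,\ N^5\eps+c_1N^4\eps\}=O(\sqrt\eps/N).
\]
By \eqref{eq:sdot}, $\sigma$ changes by $O(N^4\eps)$ within a block, whether complete or not, and by $O(\eps)$ before $t_0$. Hence $\sigma=O(\sqrt\eps/N)$ on $[0,t^*)$. For small $\eps$ this is less than half the bound in \eqref{eq:boot}.

By \eqref{eq:strict}, the state also stays a fixed distance inside \eqref{eq:state}, and the torque is bounded. If $t^*$ were finite, the solution and all the strict inequalities would extend beyond it. Thus $t^*=\infty$, and \eqref{eq:strict} proves the theorem. \hfill$\blacksquare$

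\subsection{Necessity of the load condition}

\begin{theorem}\label{th:nec}
Let Assumption 1 hold. Fix $\bar t\ge0$ and a constant load $d$.

(i) If $d_u\notin\cC(\bar t)$, then for all sufficiently small $\eps$ no motion satisfies \eqref{eq:con} on $[\bar t,\bar t+1]$.

(ii) If $d_u\notin\cC_\infty(\bar t)$, then for all sufficiently small $\eps$ no motion satisfies \eqref{eq:state} on $[\bar t,\bar t+1]$, whatever its torque.
\end{theorem}
\begin{proof}
Suppose that motions satisfying \eqref{eq:state} on $[\bar t,\bar t+1]$ exist along a sequence $\eps\to0$. Let $I=[\bar t,\bar t+\eps^{1/4}]$, and write $\langle\cdot\rangle$ for the mean over $I$. For $t\in I$, \eqref{eq:xz} gives
\[
O(\eps)=x(t+\sqrt\eps)-x(t)=\sqrt\eps\,z(t)+O(\eps).
\]
Hence $z=O(\sqrt\eps)$ on $I$, and $\langle\dot z\rangle=O(\eps^{1/4})$. Averaging \eqref{eq:frozen} and using $e_a=O(\eps)$, we find
\begin{equation}\label{eq:means}
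\langle f(\bar t,\dot e_a)\rangle=d_u+o(1),\qquad\langle\dot e_a\rangle=o(1).
\end{equation}
By \eqref{eq:split}, uniformly on $I$,
\begin{equation}\label{eq:vel}
\dot e=J_{\bar t}\dot e_a+o(1),\qquad|J_{\bar t}\dot e_a|_{v,\bar t}\le1+o(1).
\end{equation}
So $\dot e_a$ is within $o(1)$ of $W(\bar t)$. The convex hull in \eqref{eq:Cinf} is compact, and by \eqref{eq:means} it contains $(0,d_u)$. This proves (ii).

Now suppose that the motions also satisfy \eqref{eq:input}. Let $\Pi$ be the matrix for which $J_{\bar t}\Pi$ is the orthogonal projector onto the range of $J_{\bar t}$, in the inner product that defines $|\cdot|_{p,\bar t}$. Then $\Pi J_{\bar t}=I_m$. With $T=\eps^{-3/4}$, put
\[
\zeta(\theta)=\Pi e(\bar t+\eps\theta)/\eps,\qquad0\le\theta\le T.
\]
An orthogonal projector does not increase the norm, so $|J_{\bar t}\zeta|_{p,\bar t}\le1+o(1)$. By \eqref{eq:vel}, $\zeta'=\dot e_a+o(1)$ and $|J_{\bar t}\zeta'|_{v,\bar t}\le1+o(1)$. By \eqref{eq:acc} and \eqref{eq:input},
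\[
\zeta''=\Pi G(q)\,\eps\tau+O(\eps)=S_{\bar t}^{-1}\eps\tau+o(1).
\]
Thus $|S_{\bar t}\zeta''|_{\tau,\bar t}\le1+o(1)$ as well.

Take a smooth $\chi:[0,T]\to[0,1]$ that vanishes near both ends, equals $1$ on $[\sqrt T,T-\sqrt T]$, and has $\chi',\chi''=o(1)$. Then $\chi\zeta$ is a stroke of size at most $1+o(1)$. Divide it by the larger of $1$ and its size. The resulting stroke has size at most $1$, and by \eqref{eq:means} its mean force is $d_u+o(1)$. Since $\cC(\bar t)$ is closed, it contains $d_u$. This proves (i).
\end{proof}

\begin{corollary}\label{co:main}
Under Assumption 1, the following are equivalent.

(a) The constraints \eqref{eq:con} are robustly enforceable.

(b) Condition \eqref{eq:cond} holds for some $\delta>0$.

(c) For some $\delta>0$ and all sufficiently small $\eps$, the controller of Section III enforces \eqref{eq:con} on $[0,\infty)$, from all initial states \eqref{eq:init} and under all measurable loads in $\cD+\delta\B$.
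\end{corollary}
\begin{proof}
Theorem \ref{th:nec}(i) gives (a)$\Rightarrow$(b). Theorem \ref{th:suf}, applied to $\cD+\frac\delta2\B$, gives (b)$\Rightarrow$(c). The implication (c)$\Rightarrow$(a) is immediate.
\end{proof}

\subsection{The role of the torque limit}
Let $\cC_\lambda(t)$ be the load set obtained when every $k_{\tau i}$ is multiplied by $\lambda>0$.

\begin{theorem}\label{th:torque}
Let Assumption 1 hold.

(i) The state constraints \eqref{eq:state} alone are robustly enforceable if and only if there is $\delta>0$ such that $\cD_u+\delta\B\subset\cC_\infty(t)$ for all $t$. In that case Theorem \ref{th:suf} applies with torque limits $\lambda k_{\tau i}/\eps$, for every sufficiently large fixed $\lambda$.

(ii) Let $d$ be a constant load with $d_u\ne f(\bar t,0)$ for some $\bar t$. There is $c>0$ such that, for small $\eps$, every motion satisfying \eqref{eq:state} on $[0,\infty)$ has $\esssup\|\tau\|\ge c/\eps$.
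\end{theorem}
\begin{proof}
(i) Necessity is Theorem \ref{th:nec}(ii). For sufficiency, we show that there is a constant $c_2$ such that, for all $t$ and all large $\lambda$,
\begin{equation}\label{eq:haus}
\cC_\infty(t)\subset\cC_\lambda(t)+(c_2/\lambda)\B.
\end{equation}

Let $c\in\cC_\infty(t)$. By Carath\'eodory's theorem, there is a step function $w:[0,1]\to W(t)$ with at most $n+1$ steps such that $\int w=0$ and $\int f(t,w)=c$. Extend it by zero. For $0<h\le1$, put
\[
w_h(\theta)=\frac1h\int_{\theta-h}^{\theta}w.
\]
This function takes values in $W(t)$, vanishes outside $(0,1+h)$ and has zero integral. It is Lipschitz with constant $O(1/h)$, and it differs from $w$ on a set of measure at most $(n+2)h$.

For $b>0$, the curve $\Gamma(\theta)=b\int_0^{\theta/b}w_h$ on $[0,b(1+h)]$ is therefore a stroke with mean force $c+O(h)$. It meets the velocity bound. It meets the position bound for a fixed small $b$, independent of $t$, $c$ and $h$. It meets the torque bound when $h$ is a sufficiently large constant divided by $\lambda$. This proves \eqref{eq:haus}.

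Since $\cC_\lambda(t)$ is compact and convex, comparing support functions gives $\cD_u+\frac\delta2\B\subset\cC_\lambda(t)$ once $c_2/\lambda\le\delta/2$.

(ii) Extend by zero any stroke admitted in the definition of $\cC_\lambda(\bar t)$. Taylor's formula gives
\[
\|\Gamma'\|_\infty\le\frac2h\|\Gamma\|_\infty+\frac h2\|\Gamma''\|_\infty\quad\text{for all }h>0.
\]
With $h=\lambda^{-1/2}$, the right side is $O(\sqrt\lambda)$. Thus $\cC_\lambda(\bar t)$ shrinks to $\{f(\bar t,0)\}$ as $\lambda\to0$. Choose $\lambda>0$ with $d_u\notin\cC_\lambda(\bar t)$ and apply Theorem \ref{th:nec}(i).
\end{proof}

\section{Application to Rigid Robots}
In this section $M$ is $C^2$ and
\[
H=C(q,\dot q)\dot q+R(q)\dot q+g(q).
\]
The first term is the Coriolis force of the kinetic energy $\frac12\dot q^TM\dot q$. The viscous friction matrix $R$ and the gravity vector $g$ are $C^1$. Let $\partial_j$ denote the derivative in the $j$th passive coordinate. The passive Lagrange equations read
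\begin{equation}\label{eq:lag}
\frac{d}{dt}(M_u\dot q)_j=\tfrac12\dot q^T(\partial_jM)\dot q-(R\dot q+g+d)_{u,j}.
\end{equation}
Hence $f(t,\cdot)$ is a polynomial of degree at most two. Its quadratic part $Q$ has the components
\[
Q_j(w)=\tfrac12(Jw)^T(\partial_jM)Jw=\tfrac12w^T(\partial_jS)w,
\]
evaluated at $q^d(t)$. The second equality holds because $(\partial_jJ)^TMJ=(\partial_jJ)^TBS=0$. Up to normalization, $Q$ is the quadratic form that appears in \cite{bullo,bressan}.

The linear part of $f$ averages to zero, $Q$ is even, and $W(t)$ is symmetric. Therefore
\begin{equation}\label{eq:rigid}
\cC_\infty(t)=f(t,0)+\co Q(W(t)).
\end{equation}

\subsection{How many motors are needed}
Call a posture $q^*$ \emph{holdable at bounded speed} if, for every compact $\cD$, there is a finite $V$ such that \eqref{eq:state} is robustly enforceable with $q^d\equiv q^*$ and $k_{vi}\equiv V$. Indefiniteness of $Q$ is a known ingredient of sufficient conditions for controllability \cite{bullo}. Under a speed limit it becomes an exact criterion.

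\begin{theorem}\label{th:motors}
For a rigid robot with $r\ge1$, the following hold.

(i) A posture $q^*$ is holdable at bounded speed if and only if, for every $\eta\ne0$, the matrix $\sum_j\eta_j\partial_jS(q^*)$ has both a positive and a negative eigenvalue.

(ii) If such a posture exists, then
\[
n\le\frac{m(m+3)}2-1.
\]
For every $m\ge2$, some robot attains equality.

(iii) If $q^*$ is not holdable at bounded speed, there is an open half-space of constant loads with the following property. For each of them there is $c>0$ such that every motion on $[0,\infty)$ with $\|q-q^*\|\le\eps\le1$ and $\|\dot q\|\le V$, $V\ge1$, satisfies
\[
\eps V^2\ge c.
\]
\end{theorem}
\begin{proof}
(i) By \eqref{eq:rigid}, $\cC_\infty=-g_u(q^*)+V^2\co Q(W_1)$, where $W_1$ is the set $W$ for $V=1$. Note that $W_1$ is a neighborhood of zero.

Under the eigenvalue condition, the support function of $\co Q(W_1)$ is positive on the unit sphere. This set then contains a ball about zero, and Theorem \ref{th:torque}(i) applies for large $V$.

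If the condition fails, there is a unit $\eta$ with $\eta^TQ\le0$. For every $V$, the set $\cC_\infty$ then misses all loads with
\begin{equation}\label{eq:half}
\Delta:=\eta^T\big(d_u+g_u(q^*)\big)>0.
\end{equation}
By Theorem \ref{th:nec}(ii), the posture is not holdable.

(ii) By (i), the linear map $\eta\mapsto\sum_j\eta_j\partial_jS(q^*)$ into the symmetric $m\times m$ matrices is injective, and its range omits $I_m$. Hence $r\le m(m+1)/2-1$, which is the stated bound.

For equality, take $m$ driven sliders and $r$ horizontal pendula, all with unit masses and lengths. A linear transmission displaces the pivot of pendulum $j$ by $P_jq_a\in\R^2$. Let $\phi_j$ be its angle, and put $\alpha_j=(\cos\phi_j,\sin\phi_j)$ and $\alpha_j^\perp=(-\sin\phi_j,\cos\phi_j)$. The kinetic energy is
\[
\tfrac12\|\dot q_a\|^2+\tfrac12\sum_j\|P_j\dot q_a+\dot\phi_j\alpha_j^\perp\|^2.
\]
Minimizing over the $\dot\phi_j$ gives
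\[
w^TSw=\|w\|^2+\sum_j(\alpha_j^TP_jw)^2.
\]
So at $\phi=0$, $Q_j(w)$ is the product of the two components of $P_jw$.

Let the $P_jw$ run through the pairs $(w_i,w_{i'})$ with $i<i'$, and the pairs $(w_i+w_m,w_i-w_m)$ with $i<m$. The resulting $m(m+1)/2-1$ forms are a basis of the traceless quadratic forms. Every nonzero traceless symmetric matrix has eigenvalues of both signs, so (i) applies.

(iii) Take $\eta$ with $\eta^TQ\le0$ and a load satisfying \eqref{eq:half}. In this part, constants are independent of both $\eps$ and $V$. We have $\dot e=\dot q$ and $y=M_u(q)\dot e=O(V)$. By \eqref{eq:lag}, $\dot y=O(V^2)$.

Put $M_\eta=\sum_j\eta_j\partial_jM(q^*)$. Freezing the coefficients of \eqref{eq:lag} at $q^*$ gives
\[
\eta^T\dot y=\tfrac12\dot e^TM_\eta\dot e-\eta^T(R(q^*)\dot e)_u-\Delta+O(\eps V^2).
\]
With $J$ and $M_{uu}$ also frozen at $q^*$,
\[
\dot e-J\dot e_a=(0,M_{uu}^{-1}y)+O(\eps V).
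\]
It follows that
\begin{align*}
\tfrac12\dot e^TM_\eta\dot e={}&\eta^TQ(\dot e_a)+O(\eps V^2)\\
&+\tfrac12(0,M_{uu}^{-1}y)^TM_\eta(\dot e+J\dot e_a).
\end{align*}
The last term is a constant linear function of the matrix $y\dot e^T$.

Average over $[0,T]$ and let $T\to\infty$. The means of $\dot y$ and $\dot e$ tend to zero. After integration by parts, the mean of $y\dot e^T$ equals the mean of $-\dot ye^T=O(\eps V^2)$, plus a boundary term that tends to zero. Since $\eta^TQ\le0$, we conclude that $\Delta\le O(\eps V^2)$.
\end{proof}

Thus two motors can hold at most four joints at bounded speed, three motors at most eight, and five motors at most nineteen. With more joints, some loads force the speed to grow at least like $\eps^{-1/2}$. This lower bound applies to every method, including the higher-order constructions of \cite{barbero1,barbero2} if they are used to hold a posture indefinitely.

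\subsection{Robots with one motor}

\begin{proposition}\label{pr:one}
For a rigid robot with $m=1$, put
\[
p=\frac1{|J_t|_{p,t}},\quad v=\frac1{|J_t|_{v,t}},\quad a=\frac{k_{\tau1}(t)}{S_t},
\]
and $\beta=\min\{1,v^2/(2ap)\}$. Then
\begin{gather*}
\cC(t)=f(t,0)+[0,E]\,Q(1),\\
E=E(p,v,a)=\frac{2ap}3\,\frac{\beta(3-\beta)}{1+\beta}.
\end{gather*}
\end{proposition}
\begin{proof}
The zero stroke gives $f(t,0)$, and $\cC(t)$ is convex. It therefore suffices to show that $E$ is the supremum of the mean of $\Gamma'^2$ over strokes with $|\Gamma|\le p$, $|\Gamma'|\le v$ and $|\Gamma''|\le a$.

On each component of $\{\Gamma'\ne0\}$, the stroke moves from rest to rest over a distance $D\le2p$. After travelling a distance $s$, its speed is at most
\[
\min\big\{v,\sqrt{2as},\sqrt{2a(D-s)}\big\}.
\]
We have $\int\Gamma'^2d\theta=\int|\Gamma'|\,ds$, and the duration is $\int ds/|\Gamma'|$. So this extremal speed profile maximizes the mean square.

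If $v^2\le aD$, the two integrals for this profile are $Dv-v^3/(3a)$ and $D/v+v/a$. Otherwise their ratio is $aD/3$. In both cases the ratio equals $E(D/2,v,a)$, which is nondecreasing in $D$. This gives the upper bound. Repeating the extremal profile between $-p$ and $p$ attains it in the limit.
\end{proof}

As an example, take a cart of mass $m_c$ on a horizontal rail. It carries a passive pendulum of point mass $m_p$ and length $\ell$, under gravitational acceleration $g_0$. Let $\phi$ be the angle of the pendulum below the rail. Then
\begin{gather*}
S=m_c+m_p\cos^2\phi,\qquad Q(1)=-m_p\sin\phi\cos\phi,\\
f(t,0)=m_pg_0\ell\cos\phi.
\end{gather*}
Take constant limits, $\cD=\{0\}$ and a posture with $0<\phi<\pi/2$. By Corollary \ref{co:main}, the constraints \eqref{eq:con} are robustly enforceable exactly when
\[
E(p,v,a)\sin\phi>g_0\ell.
\]
This has the form of the classical balance for a vibrated pendulum \cite[\S30]{landau}. Here it is a threshold for all torque signals, and a controller that knows none of $m_c$, $m_p$, $\ell$, $g_0$ attains it.

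The example also shows that the exponent in Theorem \ref{th:motors}(iii) cannot be improved. At $\phi=0$ we have $Q=0$, and $d=0$ satisfies \eqref{eq:half} with $\eta=-1$. Holding the pendulum within $\eps$ of the horizontal therefore needs a speed of order at least $\eps^{-1/2}$. Conversely, apply Theorem \ref{th:torque}(i) at $\phi=\eps/2$, with a speed limit equal to a large constant times $\eps^{-1/2}$. A sufficiently narrow tube about that posture stays within $\eps$ of the horizontal.

\section{Conclusions}
In a narrow position tube, the passive joints of an EL robot behave as if they had motors with force range $\cC(t)$. Constant loads outside this set cannot be withstood. Loads uniformly inside it are handled without a model, under the same position, velocity and torque limits, when the initial error is small. For rigid robots this gives an exact bound on the number of joints that a given number of motors can hold at bounded speed.

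The results are asymptotic and do not decide loads on the boundary of $\cC(t)$. The threshold $\eps_0$ depends on the plant and on the ordering of the strokes, and it may be very small. Measurements are assumed exact, and no experiments are reported. Useful next steps are to bound $\eps_0$ for short stroke lists designed for a given robot family, and to allow measurement noise.

\end{document}
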